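\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sd}{sd}
\newcommand{\ii}{\mathrm{i}}

\title{Attainable tails of optimal distributions for randomized unbiased estimators of scalar SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zheng, Pan and Wang (arXiv:2304.07797) showed that the infinite-horizon optimal distribution of the Rhee--Glynn coupled sum estimator has a nearly geometric tail, provided that the level variances satisfy a ratio condition. We study which tails actually occur. We consider scalar stochastic differential equations (SDEs) with additive noise, whose drift has bounded derivatives and nonzero slope at the starting point, and nonconstant terminal payoffs satisfying a mild condition at infinity. Among schemes that use Brownian values on dyadic grids, finite variance and finite expected work are possible exactly for payoffs locally in the Besov space $B^{1/2}_{2,1}$, and no scheme has an optimal tail $o(2^{-3n/2})$. For the Euler scheme, every tail with finite expected work and successive ratios at least $2^{-3/2}$ is, up to constant factors, optimal for some payoff. The ratio condition holds for all Lipschitz payoffs and can fail under any weaker modulus of continuity. Along a subsequence the optimal tail can be almost as small as $4^{-n}$, but no smaller. Finally, for payoffs of unit variance and Lipschitz constant $L$, about $2\log_2L$ levels must precede a geometric tail in the worst case, and this many suffice.
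\end{abstract}

\section{Introduction}
Monte Carlo simulation of an SDE usually relies on a time-discrete scheme and is therefore biased. Rhee and Glynn \cite{RG} removed the bias by truncating a telescoping sum of approximations at a random level $N$; see also McLeish \cite{M} and the multilevel method of Giles \cite{Gi}. The efficiency of their coupled sum estimator depends on the probabilities $F_n=P(N\geq n)$. The optimal distribution $F^*$ minimizes the product of the variance and the expected work.

Algorithms for finitely many levels were given in \cite{RG} and by Cui et al.\ \cite{CLZZ}. Kahal\'e \cite{K} described the infinite-horizon solution by a convex hull. Zheng, Pan and Wang \cite{ZPW} assumed that the ratios $\beta_n/\beta_{n+1}$ of successive variance contributions eventually stay close to $4^p$, where $p>1/2$ is the strong order. They deduced that the constraints $F_n\geq F_{n+1}$ are eventually inactive. Their adaptive algorithm stops at a level $m$ where a ratio test is passed and appends a geometric tail, with ratio $2^{-3/2}$ when $p=1$. He and Zheng \cite{HZ} analysed the single term estimator under a related assumption of geometric decay. In these works the sequence of variances is an input. This leaves open which optimal distributions an SDE can produce, and whether a better scheme can produce a lighter tail.

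We answer these questions for scalar SDEs with additive noise and terminal payoffs $f$, under Assumptions \ref{A1} and \ref{A2} below. A scheme may be any function of the Brownian values on a dyadic grid. Our results are as follows.
\begin{enumerate}
\item Some scheme has a finite optimum if and only if $f$ is locally in $B^{1/2}_{2,1}$. In that case the optimal expected work beyond level $n$ is at least a constant times $2^{-n/2}$ for every scheme, and the Euler scheme minimizes it up to a constant factor (Theorem \ref{T:work}).
\item The order $F_n^*=O(2^{-3n/2})$ is attainable exactly when $f\in H^1_{\rm loc}$. The Euler scheme then satisfies the ratio condition (Theorem \ref{T:H1}).
\item Every distribution with finite expected work and $F_{n+1}\geq2^{-3/2}F_n$ is, up to constant factors, optimal for the Euler scheme and some payoff. These distributions account for all possible orders of its expected work beyond level $n$ (Theorem \ref{T:inverse}).
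\item For payoffs that only just fail to be Lipschitz, $F^*$ can be constant on arbitrarily long stretches. We always have $4^nF_n^*\to\infty$, and the base $4$ cannot be reduced. For payoffs of unit variance and Lipschitz constant $L$, a geometric tail can start at level $2\log_2L+O(1)$ with bounded loss, and in general no earlier (Section \ref{S:ex}).
\end{enumerate}

The proofs rest on matching bounds for the mean squared error of each individual payoff. Upper bounds for classes of irregular payoffs are due to Avikainen \cite{A} and Taguchi et al.\ \cite{TTY}, and \cite{A} also has a lower bound for indicator payoffs under the Euler scheme. Lower bounds over all schemes for the solution itself go back to Clark and Cameron \cite{CC} and M\"uller-Gronbach \cite{MG}. Our lower bound holds for all schemes and all payoffs at once. It resamples the noise between grid points, as in M\"uller-Gronbach and Yaroslavtseva \cite{MY}. Lacunary series, which we use as payoffs, are a classical way to prescribe a modulus of continuity; Ellinger et al.\ \cite{EMY} used them as drifts.

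Section 2 describes the estimator and the convex hull. Section 3 proves the error bounds, and Section 4 applies them to optimal distributions. Section 5 contains three examples, and Section 6 concludes.

\section{Randomized unbiased estimators and convex hulls}
Let $Y=f(X(1))$, where
\[
dX(t)=b(X(t))\,dt+dB(t),\qquad X(0)=x_0,
\]
and $B$ is a one-dimensional standard Brownian motion. The next two assumptions hold throughout.

\begin{assumption}\label{A1}
The drift $b$ is smooth, its derivative of each order $k\geq1$ is bounded, and $b'(x_0)\neq0$.
\end{assumption}

After an affine change of variable, this covers the Hull--White short rate in \cite{ZPW}. Our lower bounds also apply to any scalar SDE whose Lamperti transform satisfies the assumption. Constant drifts, and hence the Black--Scholes model, must be excluded, because $Y$ is then a function of $B(1)$.

For a bounded interval $I$, define
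\[
A_I(s)=\int_{\{x:\ x,\,x+s\in I\}}|f(x+s)-f(x)|^2dx,\qquad
\omega_I(t)^2=\frac1t\int_0^tA_I(s)\,ds.
\]
Since $\sqrt{A_I}$ is subadditive, we have
\begin{equation}\label{doubling}
\omega_I(Kt)\leq K\omega_I(t)\quad(K\in\mathbb N^+),\qquad A_I(t)\leq4\omega_I(t)^2.
\end{equation}

\begin{assumption}\label{A2}
The payoff $f$ is Borel, locally square integrable and not almost everywhere constant. There are a bounded interval $I$ and constants $C,\lambda>0$ such that
\[
\omega_{[k,k+2]}(2^{-n})\leq Ce^{\lambda|k|}\omega_I(2^{-n}),\qquad k\in\mathbb Z,\ n\geq0.
\]
\end{assumption}

Write $\omega_n=\omega_I(2^{-n})$. Then $\omega_n\to0$, and (\ref{doubling}) gives $\omega_{n+1}\geq\omega_n/2>0$. The displayed condition only restricts $f$ near infinity. It holds for periodic payoffs. By (\ref{doubling}), it also holds if, outside a bounded interval, $f$ is locally Lipschitz with a derivative of at most exponential growth. Calls, puts and digital options are therefore included.

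Let $\mathcal G_n=\sigma(B(j2^{-n}):0\leq j\leq2^n)$. A \emph{scheme} is a sequence of $\mathcal G_n$-measurable variables $Y_n\in L^2$ that converges to $Y$ in $L^2$. The \emph{Euler scheme} is $Y_n=f(X_h(1))$, where $h=2^{-n}$, $X_h(0)=x_0$ and
\[
X_h((j+1)h)=X_h(jh)+hb(X_h(jh))+B((j+1)h)-B(jh).
\]
It coincides with the Milstein scheme here.

A \emph{distribution} is a positive nonincreasing sequence $F$ with $F_0=1$ and $F_n\to0$. Let $N$ be independent of $B$ with $P(N\geq n)=F_n$. The coupled sum estimator is
\[
Z=\sum_{n=0}^N\frac{Y_n-Y_{n-1}}{F_n},\qquad Y_{-1}=0.
\]
As in \cite{ZPW}, level $n$ costs $2^n$. Put
\[
\gamma_0=\var(Y),\qquad\gamma_{n+1}=E[(Y_n-Y)^2],\qquad\beta_n=\gamma_n-\gamma_{n+1},
\]
and, with $1/F_{-1}=0$,
\[
W_n(F)=\sum_{k\geq n}2^kF_k,\qquad
V(F)=\sum_{n\geq0}\Big(\frac1{F_n}-\frac1{F_{n-1}}\Big)\gamma_n.
\]
Thus $W_n(F)$ is the expected work spent on the levels from $n$ on. The estimator $Z$ is square integrable if and only if $V(F)<\infty$, in which case it is unbiased with variance $V(F)$; see \cite[Theorem 1]{RG} and \cite[Theorem 2.1]{K}. We minimize
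\[
g(F)=W_0(F)V(F).
\]
If all $\beta_n\geq0$, then $V(F)=\sum\beta_n/F_n$, so this is the problem of \cite{ZPW}. By the \emph{ratio condition} we mean the tail part of their Assumption 4.1: for some $p>1/2$ and $\epsilon\in(0,1)$,
\[
\beta_n>0\quad\text{and}\quad|\beta_n/\beta_{n+1}-4^p|<\epsilon\qquad\text{for all large }n.
\]

Theorem \ref{T:lower} will show that every $\gamma_n$ is positive. Let $(2^n,H_n)_{n\geq0}$ be the greatest convex minorant of the points $(2^n,\gamma_n)_{n\geq0}$, and put $\theta_n=(H_n-H_{n+1})/2^n$. For fixed $n$, the sequence $k\mapsto(1-2^{k-n-1})\min_{j\leq n}\gamma_j$ is a minorant that is affine in $2^k$. Hence
\begin{equation}\label{hull}
\tfrac12\min_{j\leq n}\gamma_j\leq H_n=\sum_{k\geq n}2^k\theta_k\leq\gamma_n.
\end{equation}
In particular $\theta_n$ is positive and decreases to zero. Call $n$ a \emph{contact point} if $H_n=\gamma_n$. The index $0$ is a contact point, and so is every $n$ with $\theta_{n-1}>\theta_n$, since otherwise $H_n$ could be raised. There are therefore infinitely many contact points. The following formula is due to Kahal\'e \cite[Theorem 3.1]{K}.

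\begin{proposition}\label{P:K}
We have $\inf_Fg(F)=W_0(\sqrt\theta)^2$. If this optimum is finite, the unique minimizer is $F_n^*=\sqrt{\theta_n/\theta_0}$.
\end{proposition}
\begin{proof}
Replacing $\gamma_n$ by $H_n$ and exchanging sums gives $V(F)\geq\sum2^k\theta_k/F_k$. Equality holds for $F^*$, because $1/F^*$ increases only at contact points. Now apply the Cauchy--Schwarz inequality and its equality case.
\end{proof}

\begin{lemma}\label{L:hull}
The slopes $\theta_n$ have the following properties.
\begin{enumerate}
\item[(a)] If $\theta_n>\theta_{n+1}$, then $2^n\theta_n\leq\beta_n$.
\item[(b)] $\theta_n\leq\sup_{k>n}(\gamma_n-\gamma_k)/(2^k-2^n)$, with equality if $n$ is a contact point.
\item[(c)] If $\beta_n/2^n$ is eventually decreasing, then $\theta_n=\beta_n/2^n$ for all large $n$.
\item[(d)] $W_n(\sqrt\theta)\leq\sum_{k\geq n}\sqrt{2^kH_k}\leq4W_n(\sqrt\theta)$.
\end{enumerate}
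\end{lemma}
\begin{proof}
In (a) we have $H_{n+1}=\gamma_{n+1}$ and $H_n\leq\gamma_n$. For the inequality in (b), take $k$ to be the first contact point after $n$. The equality follows from $\gamma_k\geq H_k\geq H_n-\theta_n(2^k-2^n)$. The quotients in (b) are weighted averages of $\beta_j/2^j$ over $n\leq j<k$. In case (c), a large contact point $n$ therefore has $\theta_n=\beta_n/2^n$. Then $n+1$ is a contact point too, and we continue by induction. For (d), multiply the inequalities $2^{k/2}\sqrt{\theta_k}\leq\sqrt{H_k}\leq\sum_{j\geq k}2^{j/2}\sqrt{\theta_j}$ by $2^{k/2}$ and sum over $k\geq n$.
\end{proof}

Part (c) is the tail representation of \cite[Theorem 4.1]{ZPW}. It shows that $F^*$ is eventually strictly decreasing under the ratio condition.

\section{Mean squared errors of time-discrete schemes}
From now on $h$ is a dyadic step size, and $c,C$ are positive constants that do not depend on the level. We write $u_n\asymp v_n$ if $cv_n\leq u_n\leq Cv_n$. Put
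\[
R_h=X_h(1)-X(1),\qquad\kappa=\sup|b'|,\qquad J(s,t)=\exp\int_s^tb'(X(u))\,du.
\]

We shall differentiate with respect to one Gaussian coordinate of $B$, an elementary form of Malliavin calculus. If $\psi(0)=0$ and $\int_0^1\dot\psi^2dt=1$, then $y=\int_0^1\dot\psi\,dB$ is standard normal and independent of $B-y\psi$. With $B-y\psi$ fixed, $X$ is smooth in $y$, and
\begin{equation}\label{deriv}
\partial_yX(t)=\int_0^tJ(s,t)\dot\psi(s)\,ds=\psi(t)+\int_0^tJ(s,t)b'(X(s))\psi(s)\,ds.
\end{equation}
The coordinate corresponding to $\psi(t)=t$ is denoted by $z=B(1)$. The first lemma collects standard facts; part (c) is an error limit of the kind studied in \cite{JP}.

\begin{lemma}\label{L:z}
(a) If $h\kappa\leq1/2$, then $\partial_zX(1)$ and $\partial_zX_h(1)$ lie in $[e^{-2\kappa},e^\kappa]$. The second and third derivatives of $X(1)$ and $X_h(1)$ in $z$ are bounded by a constant.

(b) $\|\partial_z^kR_h\|_{L^q}\leq C_qh$ for $k=0,1,2$ and all $q<\infty$.

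(c) The pair $(X(1),R_h/h)$ converges in law as $h\to0$.
\end{lemma}
\begin{proof}
We have
\[
\partial_zX(1)=\int_0^1J(s,1)\,ds,\qquad
\partial_zX_h(1)=h\sum_{0\leq j<1/h}\ \prod_{j<l<1/h}\big(1+hb'(X_h(lh))\big).
\]
This proves the first claim in (a). Gronwall's inequality bounds the first three derivatives at all times, for both the solution and the scheme.

For systems with additive noise and a smooth drift with bounded derivatives, the Euler scheme has $L^q$ error $O(h)$, uniformly over grid points \cite{KP,MT}. The processes $U_k=\partial_z^kX$ satisfy
\[
dU_1=(b'(X)U_1+1)\,dt,\qquad dU_2=(b'(X)U_2+b''(X)U_1^2)\,dt,
\]
and $(X_h,\partial_zX_h,\partial_z^2X_h)$ is the Euler scheme for $(X,U_1,U_2)$. The last two components and their approximations are bounded, so we may cut off the coefficients in these variables. This proves (b).

For (c), let $e_j=X_h(jh)-X(jh)$, and let $r_h(s)=j+1-s/h$ on $[jh,(j+1)h)$. Linearizing the drift and integrating by parts gives, in $L^2$,
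\[
e_{j+1}=J(jh,(j+1)h)e_j-h\int_{jh}^{(j+1)h}r_h(s)\,d[b(X(s))]+O(h^{5/2}).
\]
The integral term is $O(h^{3/2})$, and $J(0,\cdot)^{-1}$ is Lipschitz. Solving the recursion therefore gives
\[
R_h/h=-J(0,1)\int_0^1r_h(s)J(0,s)^{-1}\,d[b(X(s))]+O(h^{1/2}).
\]
Now $r_h\to1/2$ weakly. The Gaussian pair $(B,\int_0^\cdot r_h\,dB)$ converges in law to $(B,B/2+B'/\sqrt{12})$, where $B'$ is an independent Brownian motion. Since $|r_h|\leq1$, the other factors of the integrands can be approximated by adapted step processes, with an $L^2$ error that is small uniformly in $h$. Part (c) follows from the continuous mapping theorem.
\end{proof}

The second coordinate is one that a scheme cannot observe. For a positive multiple $\tau<1$ of $h$, let
\begin{equation}\label{saw}
\psi(t)=\tau^{-1/2}\operatorname{dist}(t,h\mathbb Z)\,1_{\{t\leq\tau\}},\qquad y=\int_0^1\dot\psi\,dB.
\end{equation}
The function $\psi$ vanishes on the grid. It satisfies $0\leq\psi\leq\sqrt\tau$ and $\int_0^1\psi\,dt=h\sqrt\tau/4$.

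\begin{lemma}\label{L:y}
For every $k\geq1$ we have $|\partial_y^kX(1)|\leq C_kh\sqrt\tau$. There is $\delta\in(0,1)$ such that $|\partial_yX(1)|\geq ch\sqrt\tau$ whenever $\tau\leq\delta$ and $\sup_{t\leq\tau}|B(t)|\leq3\delta$. The constants depend only on the SDE.
\end{lemma}
\begin{proof}
By (\ref{deriv}), $|\partial_yX(t)|\leq\psi(t)+Ch\sqrt\tau$. So $\partial_yX$ is bounded and has $L^1[0,1]$ norm at most $Ch\sqrt\tau$. For $k\geq2$,
\[
\partial_y^kX(t)=\int_0^t\big(b'(X)\partial_y^kX+P_k\big)\,ds,
\]
where $P_k$ is a sum of products of lower derivatives with bounded coefficients. Induction and Gronwall's inequality give $\sup_t|\partial_y^kX(t)|\leq C_kh\sqrt\tau$.

Under the stated conditions, $|X(t)-x_0|\leq C\delta$ on $[0,\tau]$. For small $\delta$ this gives $b'(X(t))/b'(x_0)\geq1/2$ on that interval. The lower bound now follows from (\ref{deriv}), since $\psi(1)=0$.
\end{proof}

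\begin{thm}\label{T:lower}
For every bounded interval $I$ there is $c_I>0$, depending only on $I$ and the SDE, such that
\[
E[(Y_n-Y)^2]\geq c_I\,\omega_I(2^{-n})^2
\]
for every Borel $f$ with $Y\in L^2$, every $n\geq0$ and every $\mathcal G_n$-measurable $Y_n$.
\end{thm}
\begin{proof}
Let $h=2^{-n}\leq\tau$, where the dyadic number $\tau$ is fixed below. With $\psi$ from (\ref{saw}), write
\[
B(t)=\bar B(t)+y\psi(t)+zt.
\]
Here $\bar B,y,z$ are independent, because $\int_0^1\dot\psi\,dt=0$. Write $X(1)=\Phi(y,z)$ for given $\bar B$. Since $|\bar B(t)|\leq|B(t)|+\sqrt\tau|y|+t|z|$, there is an absolute constant $M$ such that
\[
\mathcal A=\Big\{\sup_{t\leq1}|\bar B(t)|\leq M,\ \sup_{t\leq\tau}|\bar B(t)|\leq\delta\Big\}
\]
has probability at least $1/2$ for all small $\tau$.

On $\mathcal A$ we have $|\Phi(y,0)|\leq C$ for $|y|\leq1$. As $e^{-\kappa}\leq\partial_z\Phi\leq e^\kappa$, there is $z_0$, independent of $\tau$, such that $\Phi(y,[-z_0,z_0])$ contains $I$. Fix $\tau$ so small that also $\sqrt\tau\leq\delta$ and $z_0\tau\leq\delta$. Lemma \ref{L:y} then provides an integer $K$ with
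\[
2h/K\leq|\partial_y\Phi(y,z)|\leq Kh\qquad\text{on }\mathcal A,\text{ for }|y|\leq1,\ |z|\leq z_0.
\]
For $|y|\leq1/2$, the map $y'\mapsto s=\Phi(y',z)-\Phi(y,z)$ is therefore monotone on $[-1,1]$, and its range contains $[0,h/K]$.

The variable $Y_n$ is a function of $(\bar B,z)$. Let $y'$ be an independent copy of $y$. Restrict to $\mathcal A$ and to the above ranges, where the normal densities are bounded below. Substituting $s$ for $y'$ and then $x=\Phi(y,z)$ for $z$, we obtain
\begin{align*}
E[(Y_n-Y)^2]&\geq E[\var(Y\mid\bar B,z)]=\tfrac12E|f(\Phi(y',z))-f(\Phi(y,z))|^2\\
&\geq\frac ch\int_0^{h/K}\int_I|f(x+s)-f(x)|^2\,dx\,ds\geq\frac cK\,\omega_I(h/K)^2.
\end{align*}
Now use (\ref{doubling}). If $h>\tau$, apply the result on the grid of width $\tau$ and use $\omega_I(h)\leq\omega_I(\tau)/\tau$.
\end{proof}

The next lemma allows us to match this bound without any loss in the rate.

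\begin{lemma}\label{L:weight}
For every $\mu>0$ there is $C$ such that, for $h\kappa\leq1/2$, $u\in[0,1]$, $k\in\{0,2\}$ and Borel $G\geq0$,
\[
E[R_h^k\,G(X(1)+uR_h)]\leq Ch^k\int G(x)e^{-\mu|x|}dx.
\]
\end{lemma}
\begin{proof}
Put $\Phi=X(1)+uR_h$ and $Q=R_h^k\cosh(\mu\Phi)$, and let $\varphi$ be the standard normal density. Lemma \ref{L:z}(a) gives $c\leq\partial_z\Phi\leq C$. Conditionally on the bridge $B(t)-zt$, a change of variable yields
\[
\int R_h^kG(\Phi)\varphi(z)\,dz\leq C\sup_z(Q\varphi)\int G(x)e^{-\mu|x|}dx.
\]
Moreover, $\sup_z(Q\varphi)\leq\int(|\partial_zQ|+|z|Q)\varphi\,dz$. The expectation of this bound is $O(h^k)$, by H\"older's inequality, Lemma \ref{L:z}(b) and $|\Phi|\leq C(1+\sup|B|)$.
\end{proof}

\begin{thm}\label{T:upper}
For the Euler scheme, $Y$ and $Y_n$ are square integrable and $E[(Y_n-Y)^2]\asymp\omega_n^2$.
\end{thm}
\begin{proof}
Let $w(x)=e^{-(2\lambda+1)|x|}$. By Assumption \ref{A2} and (\ref{doubling}), the variance of $f$ over $[k,k+2]$ is $O(e^{2\lambda|k|})$. These intervals overlap, so $\int_k^{k+1}f^2dx=O(e^{2\lambda|k|})$ and $\int f^2w\,dx<\infty$. Lemma \ref{L:weight} gives $Y\in L^2$. For each fixed $h$, conditioning on $X_h(1-h)$ shows that the density of $X_h(1)$ is at most a multiple of $w$. Thus $Y_n\in L^2$.

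It remains to prove the upper bound for small $h=2^{-n}$. Let $f_h(x)=h^{-1}\int_0^hf(x+s)\,ds$. Jensen's inequality and (\ref{doubling}) give
\[
\int_k^{k+1}\big(|f-f_h|^2+h^2|f_h'|^2\big)dx\leq5\omega_{[k,k+2]}(h)^2.
\]
Consequently,
\begin{equation}\label{Kfun}
\int\big(|f-f_h|^2+h^2|f_h'|^2\big)w\,dx\leq C\omega_n^2.
\end{equation}
Finally, apply Lemma \ref{L:weight} to the square of each term in
\[
Y_n-Y=(f-f_h)(X_h(1))-(f-f_h)(X(1))+R_h\int_0^1f_h'(X(1)+uR_h)\,du.\qedhere
\]
\end{proof}

\section{Attainable optimal distributions}
Define
\[
S_n=\sum_{k\geq n}2^{k/2}\omega_k.
\]
Under Assumption \ref{A2}, the condition $S_0<\infty$ says that $f$ is locally in the Besov space $B^{1/2}_{2,1}$.

\begin{thm}\label{T:work}
(a) If a scheme has a finite optimum, then $S_0<\infty$, and its optimal distribution satisfies
\[
W_n(F^*)\geq cS_n\geq c\,\omega_02^{-n/2},\qquad\lim_{n\to\infty}4^nF_n^*=\infty.
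\]
The constant $c$ does not depend on the scheme. In particular, $F_n^*=o(2^{-3n/2})$ is impossible.

(b) If $S_0<\infty$, then the Euler scheme has a finite optimum, and $W_n(F^*)\asymp S_n$.
\end{thm}
\begin{proof}
The variables $E(Y),Y_0,\dots,Y_{n-1}$ are all $\mathcal G_n$-measurable. Theorem \ref{T:lower} and (\ref{hull}) therefore give
\begin{equation}\label{Hlow}
H_n\geq\tfrac12c_I\omega_n^2.
\end{equation}
Lemma \ref{L:hull}(d) yields $W_n(\sqrt\theta)\geq cS_n$. Since $\theta_0\leq\var(Y)$ and $\omega_n\geq2^{-n}\omega_0$, this proves the inequalities in (a) and the finiteness of $S_0$. The limit follows from
\[
c4^{-n}\leq H_n=\theta_0\sum_{k\geq n}2^k(F_k^*)^2\leq\theta_0F_n^*W_n(F^*)
\]
and $W_n(F^*)\to0$. For the Euler scheme, Theorem \ref{T:upper} gives $H_n\leq\gamma_n\leq C\omega_n^2$. Lemma \ref{L:hull}(d) and Proposition \ref{P:K} then prove (b).
\end{proof}

\begin{remark}
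On compact sets, the Cauchy--Schwarz inequality gives $|f_{2h}-f_h|\leq C2^{n/2}\omega_n$ for $h=2^{-n}$. So $S_0<\infty$ forces $f$ to have a continuous version. In particular, no scheme has a finite optimum for a payoff with a jump.
\end{remark}

We next identify the payoffs for which the tail of \cite{ZPW} with $p=1$ is correct.

\begin{thm}\label{T:H1}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] $f\in H^1_{\rm loc}$.
\item[(ii)] For the Euler scheme, $4^n\beta_n$ has a finite positive limit.
\item[(iii)] For the Euler scheme, the optimum is finite and $2^{3n/2}F_n^*$ has a finite positive limit.
\item[(iv)] Some scheme has a finite optimum with $F_n^*=O(2^{-3n/2})$.
\end{enumerate}
In particular, the Euler scheme satisfies the ratio condition with $p=1$ for every nonconstant Lipschitz payoff.
\end{thm}
\begin{proof}
Assume (i). Then $\omega_n=O(2^{-n})$, so (\ref{Kfun}) and Fatou's lemma give $f'\in L^2(w\,dx)$. Put $T_hf=(f(X_h(1))-f(X(1)))/h$. For small $h$, Lemma \ref{L:weight} gives
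\[
\|T_hf\|_{L^2}\leq C\|f'\|_{L^2(w\,dx)},
\]
and the same bound holds for every locally absolutely continuous function. If $f'$ is continuous with compact support, then $\|T_hf\|_{L^2}$ converges by Lemma \ref{L:z}(b,c). By density it converges for our $f$. The limit is positive by Theorem \ref{T:lower}. Thus $4^n\gamma_n$ has a positive limit, which gives (ii).

Statement (ii) implies (iii) by Lemma \ref{L:hull}(c) and Proposition \ref{P:K}, and (iii) implies (iv). Under (iv), inequality (\ref{Hlow}) gives $\omega_n=O(2^{-n})$. By (\ref{Kfun}), $f_h\to f$ in $L^2_{\rm loc}$ while $f_h'$ stays bounded in $L^2_{\rm loc}$. This proves (i).
\end{proof}

For the rest of the article we use the Euler scheme. To prescribe the individual probabilities $F_n^*$, we need to control differences of the errors $\gamma_n$, which Theorem \ref{T:upper} does not do. For $n\geq1$, let
\[
\chi_n(\xi)=E\cos(\xi R_h),\qquad h=2^{1-n}.
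\]
This is the step size that belongs to $\gamma_n$.

\begin{lemma}\label{L:chi}
There are $c_1,C_1>0$, depending only on the SDE, such that for $\xi>0$ and $u=\xi2^{-n}$,
\[
c_1\min(1,u^2)\leq1-\chi_n(\xi)\leq C_1u^2,\qquad|\chi_n(\xi)|\leq C_1(u^{-2}+4^{-n}).
\]
\end{lemma}
\begin{proof}
The bound $C_1u^2$ follows from Lemma \ref{L:z}(b). Apply Theorem \ref{T:lower} with $I=[0,2]$ to $\cos(\xi x)$ and $\sin(\xi x)$, and add the results. This gives
\[
1-\chi_n(\xi)\geq\frac{c_I}h\int_0^h(1-\cos\xi s)\,ds\geq c_1\min(1,u^2).
\]

For the last bound we may assume $u^{-1}+h\leq\delta$. Choose a multiple $\tau$ of $h$ in $[u^{-1},u^{-1}+h]$, and use (\ref{saw}). Condition on $B-y\psi$, which determines $X_h(1)$. Outside an event of probability $Ce^{-c/\tau}$, we have $\sup_{t\leq\tau}|B(t)-y\psi(t)|\leq\delta$. Lemma \ref{L:y} then applies on the whole interval $|y|\leq\delta/\sqrt\tau$.

On this interval the first derivative of the phase $\xi R_h$ has modulus at least $cu\sqrt\tau$, and its derivatives of orders one to five are at most $Cu\sqrt\tau$ in modulus. Also $u\sqrt\tau\geq\sqrt u\geq1$. Integrate by parts four times against the normal density. The boundary terms and the remaining values of $y$ contribute at most $Ce^{-c/\tau}$. Hence
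\[
|Ee^{\ii\xi R_h}|\leq C(u\sqrt\tau)^{-4}+Ce^{-c/\tau}\leq C(u^{-2}+\tau^2)\leq C(u^{-2}+h^2).\qedhere
\]
\end{proof}

\begin{lemma}\label{L:cross}
There is $\Lambda_0\geq2$, depending only on $b$ and equal to $2$ if $b$ is affine, with the following property. Suppose that
\begin{equation}\label{series}
f(x)=\sum_{j\geq0}a_j\cos(\xi_jx),\qquad a_j\geq0,\qquad0<\sum_ja_j\sqrt{\xi_j}<\infty,
\end{equation}
where $\xi_j=\xi_0\Lambda^j$, $\xi_0>0$ and $\Lambda\geq\Lambda_0$ is an integer. Then the optimum is finite, and
\begin{equation}\label{diag}
\gamma_n=\sum_ja_j^2\big(1-\chi_n(\xi_j)\big)+O(4^{-n}).
\end{equation}
\end{lemma}
\begin{proof}
The payoff is periodic, and $\omega_n\leq C\sum_ja_j\min(1,\xi_j2^{-n})$. Thus $S_0\leq C\sum_ja_j\sqrt{\xi_j}$, and the optimum is finite.

Let $D_\xi=e^{\ii\xi X_h(1)}-e^{\ii\xi X(1)}$ with $h=2^{1-n}$ small. Then $\gamma_n$ is the second moment of $\frac12\sum_ja_j(D_{\xi_j}+D_{-\xi_j})$. The products $D_{\xi_j}D_{-\xi_j}$ give the sum in (\ref{diag}). Every other product can be written as $D_\xi D_\eta$ with $\eta=\xi$ or $|\eta|\leq|\xi|/\Lambda$. For these,
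\[
E[D_\xi D_\eta]=-\xi\eta\int_0^1\!\!\int_0^1E[R_h^2e^{\ii\Psi}]\,du\,dv,\qquad
\Psi=\xi(X(1)+uR_h)+\eta(X(1)+vR_h).
\]
Take $\Lambda_0=2e^{3\kappa}$. Lemma \ref{L:z}(a) gives $|\partial_z\Psi|\geq c|\xi|$ and $|\partial_z^k\Psi|\leq C|\xi|$ for $1\leq k\leq3$. If $b$ is affine, then $\partial_zX_h(1)/\partial_zX(1)$ is deterministic and tends to $1$, so $\Lambda_0=2$ suffices.

Two integrations by parts in $z$, together with Lemma \ref{L:z}(b), give
\[
|E[R_h^2e^{\ii\Psi}]|\leq C\xi^{-2}E\Big[(1+z^2)\sum_{k=0}^2(\partial_z^kR_h)^2\Big]\leq C\xi^{-2}h^2.
\]
Hence $|E[D_\xi D_\eta]|\leq Ch^2$, and these products contribute at most $Ch^2(\sum_ja_j)^2$ in total.
\end{proof}

The optimal distribution of such a series can be read from its coefficients.

\begin{proposition}\label{P:lac}
There is $\Lambda=2^d$, depending only on the SDE, with the following property. Let $f$ be given by (\ref{series}) with $\xi_j=\Lambda^j$, and suppose that $G_j:=\sum_{l\leq j}a_l^2\xi_l^2\to\infty$. Then
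\[
(F_n^*)^2\asymp s_n:=\max\{G_j\xi_j^{-3}:\ \xi_j\geq2^n\}.
\]
Moreover,
\begin{equation}\label{betaup}
\beta_n\leq C4^{-n}+C\sum_ja_j^2\min(\xi_j2^{-n},2^n/\xi_j)^2.
\end{equation}
\end{proposition}
\begin{proof}
Choose a power of two $M\geq2$ with $C_1/M^2\leq c_1/4$. Then choose $\Lambda=2^d\geq\Lambda_0$ with $2C_1M^2/(\Lambda-1)\leq c_1/4$. Inequality (\ref{betaup}) follows from (\ref{diag}) and Lemma \ref{L:chi}.

The maximum $s_n$ exists because $G_j=O(\xi_j)$, and it is nonincreasing in $n$. Let $j(n)$ be the first index with $\xi_j\geq2^n$. Then
\begin{equation}\label{sfacts}
8^ns_n\geq\Lambda^{-3}G_{j(n)}\to\infty,\qquad a_l^2\leq s_n\xi_l\quad(l\geq j(n)).
\end{equation}

\emph{Upper bound.} Splitting the sum in (\ref{betaup}) at $j(n)$ and using (\ref{sfacts}), we get
\[
\beta_n\leq C4^{-n}(1+G_{j(n)})+C4^ns_n\sum_{l\geq j(n)}\xi_l^{-1}\leq C2^ns_n.
\]
Let $k\geq n$ be the first index with $\theta_k>\theta_{k+1}$. Lemma \ref{L:hull}(a) gives $\theta_n=\theta_k\leq Cs_k\leq Cs_n$.

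\emph{Lower bound.} Let $i$ be a large contact point, let $j$ attain the maximum $s_i$, and define $k>i$ by $2^k=M\xi_j$. Since $\xi_j\geq2^i$, Lemma \ref{L:chi} gives
\[
\chi_k(\xi_l)-\chi_i(\xi_l)\geq
\begin{cases}
(c_1-C_1/M^2)\,\xi_l^2/\xi_j^2,&l\leq j,\\
-2C_1(M^2\xi_j^2/\xi_l^2+4^{-i}),&l>j.
\end{cases}
\]
Multiply by $a_l^2$ and sum. Using $G_j/\xi_j^2=s_i\xi_j$, (\ref{diag}) and (\ref{sfacts}), we find
\[
\gamma_i-\gamma_k\geq\Big(c_1-\frac{C_1}{M^2}-\frac{2C_1M^2}{\Lambda-1}\Big)s_i\xi_j-O(4^{-i})\geq\frac{c_1}4s_i\xi_j.
\]
The last step holds for large $i$, because $4^{-i}=o(2^is_i)$. Lemma \ref{L:hull}(b) now gives $\theta_i\geq c_1s_i/(4M)$. For any large $n$, the last contact point $i\leq n$ is large, so $\theta_n=\theta_i\geq cs_i\geq cs_n$.
\end{proof}

Call a distribution $F$ \emph{regular} if $W_0(F)<\infty$ and $F_{n+1}\geq2^{-3/2}F_n$ for all $n$.

\begin{thm}\label{T:inverse}
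Fix any SDE satisfying Assumption \ref{A1}, and use the Euler scheme.

(a) For every regular $F$, there is a continuous periodic payoff whose optimal distribution satisfies $F_n^*\asymp F_n$.

(b) For every payoff satisfying Assumption \ref{A2} with a finite optimum, there is a regular $F$ such that $W_n(F^*)\asymp W_n(F)$.
\end{thm}
\begin{proof}
(a) The sequence $8^nF_n^2$ is nondecreasing. If it is bounded, take $f(x)=\cos x$ and apply Theorem \ref{T:H1}. Otherwise let $\xi_j=2^{dj}$ and
\[
G_j=\xi_j^3F_{dj}^2,\qquad a_j=\xi_j^{-1}\sqrt{G_j-G_{j-1}},\qquad G_{-1}=0.
\]
Then $\sum_ja_j\sqrt{\xi_j}\leq\sum_j2^{dj}F_{dj}<\infty$. Proposition \ref{P:lac} applies, with $s_n=F_{d\lceil n/d\rceil}^2\asymp F_n^2$.

(b) Let $P_n=(\sum_{k\geq n}2^{-k}\omega_k^2)^{1/2}$. This sequence decreases, and $\omega_{k+1}\geq\omega_k/2$ gives $P_{n+1}^2\geq P_n^2/8$. Moreover,
\[
2^{-n/2}\omega_n\leq P_n\leq\sum_{k\geq n}2^{-k/2}\omega_k,
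\]
so $S_n\leq W_n(P)\leq2S_n$. Take $F=P/P_0$ and apply Theorem \ref{T:work}.
\end{proof}

\begin{remark}
For example, $F_n^*\asymp2^{-n}(n+1)^{-2}$ occurs for every such SDE. The levels beyond $m$ then carry a share of order $1/m$ of the optimal expected work. Section \ref{S:HW} shows that (b) cannot be strengthened to $F_n^*\asymp F_n$.
\end{remark}

\section{Examples}\label{S:ex}

\subsection{Almost Lipschitz payoffs}
The Lipschitz condition in the last statement of Theorem \ref{T:H1} cannot be replaced by a weaker modulus of continuity.

\begin{thm}
Let $\rho:(0,1]\to[1,\infty)$ satisfy $\rho(t)\to\infty$ as $t\to0$. There is a periodic payoff with
\[
|f(x+t)-f(x)|\leq t\rho(t),\qquad x\in\mathbb R,\ 0<t\leq1,
\]
for which the optimum is finite and $F^*$ is constant on arbitrarily long stretches of levels. In particular, the ratio condition fails for every $p$ and $\epsilon$.
\end{thm}
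\begin{proof}
Choose powers $\eta_1<\eta_2<\cdots$ of $\Lambda$ such that $\eta_{k+1}\geq(k+1)^4\eta_k$ and
\[
k!\min(t,2/\eta_k)\leq2^{-k}t\rho(t),\qquad0<t\leq1.
\]
This inequality holds for small $t$ because $\rho(t)\to\infty$, and for the remaining $t$ once $\eta_k$ is large. The payoff
\[
f(x)=\sum_{k\geq1}\frac{k!}{\eta_k}\cos(\eta_kx)
\]
has the required modulus and satisfies the hypotheses of Proposition \ref{P:lac}. For $v=2^n/\eta_k\leq1$, that proposition gives
\[
\theta_n\geq c\,(k!)^2\eta_k^{-3},\qquad
\beta_n\leq C((k-1)!)^24^{-n}+C(k!)^24^n\eta_k^{-4}.
\]
Thus $\beta_n/(2^n\theta_n)\leq C(k^{-2}v^{-3}+v)$. This is less than $1$ when $C'k^{-2/3}\leq v\leq1/C'$, for a suitable constant $C'$. By Lemma \ref{L:hull}(a), $F_n^*=F_{n+1}^*$ at all these levels. There are $\frac23\log_2k-O(1)$ of them, and they are consecutive.
\end{proof}

With $\rho(t)=1+\log(1/t)$, the Euler approximation of this payoff has every strong order $p<1$. A strong order above $1/2$ therefore does not ensure that the constraints become inactive.

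\subsection{Hull--White model}\label{S:HW}
Theorem \ref{T:work} bounds the tail below by $2^{-3n/2}$ in a summed sense, but only by $4^{-n}$ term by term. The second exponent is also sharp. The example uses frequencies that resonate with the bias of the Euler scheme, so that the error increases over a long range of levels. Some $\beta_n$ are then negative.

\begin{thm}
Let $b(x)=-x$ and $\alpha\in(0,1)$. For every sufficiently large $x_0$, there is a continuous periodic payoff with a finite optimum and
\[
\liminf_{n\to\infty}2^{(2-\alpha)n}F_n^*=0.
\]
\end{thm}
\begin{proof}
The variable $R_h/h$ is normal, with mean
\[
x_0\big((1-h)^{1/h}-e^{-1}\big)/h\to-x_0/(2e).
\]
Its variance does not depend on $x_0$. It tends to a limit $v$ by Lemma \ref{L:z}, and $v>0$ by Theorem \ref{T:lower} applied with $x_0=0$ and $f(x)=x$. Put $\xi_*=4\pi e/(3x_0)$, $\xi_j=\xi_*2^{j-1}$ and $\zeta=v\xi_*^2/2$. For each $i\in\mathbb Z$,
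\[
\chi_n(\xi_{n+i})\to p_i:=\cos(2^{i+1}\pi/3)e^{-\zeta4^i}.
\]
For large $n$ we also have $|\chi_n(\xi_{n+i})|\leq e^{-\zeta4^i/2}$ for all $i$.

The cosine equals $-1/2$ for every $i\geq0$. Fix an integer $r$ with $(r+1)/4\geq2+\sum_{i<0}2^{\alpha i}$. Take $x_0$ so large that $p_i\leq-1/4$ for $0\leq i\leq r$. By dominated convergence, $\sum_i2^{\alpha i}|\chi_n(\xi_{n+i})-p_i|\to0$. Hence, for all large $n$,
\begin{equation}\label{res}
1\leq-\sum_{i=i_1}^{i_2}2^{\alpha i}\chi_n(\xi_{n+i})\leq C\qquad\text{whenever }i_1\leq0,\ i_2\geq r.
\end{equation}

Let $\nu$ run through a sparse sequence of positive integers, and put $\nu'=\lfloor(2-\alpha)\nu\rfloor$. In (\ref{series}) take
\[
a_j^2=\nu4^{-\nu}2^{\alpha(j-\nu)}\qquad(\nu\leq j\leq\nu'),
\]
and $a_j=0$ outside these blocks. Choose each $\nu$ at least four times its predecessor, and so large that $\sum_{j<\nu}a_j^2\xi_j^2\leq\sqrt\nu$. A block contributes $O(\sqrt\nu\,2^{-\alpha^2\nu/2})$ to $\sum_ja_j\sqrt{\xi_j}$, so Lemma \ref{L:cross} applies.

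Consider $\nu\leq n\leq\nu'-r$. In (\ref{diag}), the earlier blocks contribute $O(\sqrt\nu\,4^{-\nu})$ and the later blocks contribute $O(4^{-\nu})$. By (\ref{res}), uniformly in this range,
\[
\gamma_n=\sum_{j=\nu}^{\nu'}a_j^2+\nu4^{-\nu}\big(2^{\alpha(n-\nu)}q_n+o(1)\big),\qquad1\leq q_n\leq C.
\]
Let $n$ minimize $\gamma_n$ over the range. Comparison with $\gamma_\nu$ shows that $n=\nu+O(1)$ and $\gamma_n\leq C\nu2^{(-2+\alpha-\alpha^2)\nu}$. The quotients in Lemma \ref{L:hull}(b) are nonpositive for $k\leq\nu'-r$. Therefore
\[
\theta_n\leq2^{r-\nu'}\gamma_n\leq C\nu2^{-(4-2\alpha+\alpha^2)\nu}.
\]
Taking square roots gives $2^{(2-\alpha)n}F_n^*\to0$ along these levels.
\end{proof}

\subsection{Perturbed call options}
For Lipschitz payoffs the optimal tail is asymptotically geometric, and the remaining question is where a geometric tail may start. Let $\mathcal F_m$ be the set of distributions with $F_{n+1}=2^{-3/2}F_n$ for all $n\geq m$. With $p=1$, the algorithm of \cite{ZPW} produces a member of $\mathcal F_m$ when it stops at $m$.

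\begin{thm}
(a) Let $f$ be nonconstant with Lipschitz constant $L$, and let $m\geq1$. There is $F\in\mathcal F_m$ with
\[
\sqrt{g(F)}\leq\sqrt{g(F^*)}+CL2^{-m/2},
\]
where $C$ depends only on the SDE.

(b) Let $f$ be a call, or any other nonconstant Lipschitz payoff, and put
\[
f^{(k)}(x)=f(x)+2^{-k/2}\cos(2^kx).
\]
For large $k$, this payoff has Lipschitz constant $L_k\asymp2^{k/2}$, and each of its $\beta_n$ differs from that of $f$ by at most $C2^{-k/2}$. It satisfies
\[
g(F^*)\leq C,\qquad\inf_{F\in\mathcal F_m}g(F)\geq cL_k2^{-m/2}\quad(m\leq k).
\]
The constants do not depend on $k$ or $m$.
\end{thm}
\begin{proof}
(a) Put $P_n=\max(\sqrt{\theta_n},L2^{-3m/2})$ for $n<m$, and $P_n=L2^{-3n/2}$ for $n\geq m$. Then $F=P/P_0$ belongs to $\mathcal F_m$, and $g(F)=W_0(P)V(P)$. Clearly
\[
W_0(P)\leq W_0(\sqrt\theta)+CL2^{-m/2}.
\]
For $n<m$, the increments of $1/P_n$ are at most those of $1/\sqrt{\theta_n}$. For $n\geq m$, Lemma \ref{L:z}(b) gives $\gamma_n\leq CL^24^{-n}$. Hence $V(P)\leq V(\sqrt\theta)+CL2^{-m/2}$. By Proposition \ref{P:K}, both $W_0(\sqrt\theta)$ and $V(\sqrt\theta)$ equal $\sqrt{g(F^*)}$.

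(b) The perturbation has Lipschitz constant $2^{k/2}$, and it changes each $\sqrt{\gamma_n}$ by at most $2^{1-k/2}$. This proves the first two claims. For $f^{(k)}$ we have
\[
\sqrt{\gamma_n}\leq C\big(2^{-n}+2^{-k/2}\min(1,2^{k-n})\big),
\]
so Lemma \ref{L:hull}(d) gives $\sqrt{g(F^*)}\leq\sum_n\sqrt{2^n\gamma_n}\leq C$.

The modulus $\omega_{[0,2]}(2^{-k})$ is at least $c2^{-k/2}$ for the cosine term and is $O(2^{-k})$ for $f$. Theorem \ref{T:lower} therefore gives $\gamma_n\geq c2^{-k}$ for all $n\leq k$. It follows that $V(F)\geq c2^{-k}/F_k$. For $F\in\mathcal F_m$ we conclude that
\[
g(F)\geq2^mF_m\cdot c2^{-k}/F_k=c2^{(k-m)/2}.\qedhere
\]
\end{proof}

Since $g(F^*)\geq\var(Y)$, the level $m=\log_2(L^2/\var(Y))+O(1)$ suffices for a bounded loss of efficiency, and it is necessary in the worst case.

The ratio test does not detect this level. Suppose that the algorithm of \cite{ZPW}, given exact positive values of $\beta_n$, passes its stopping test at $m$ for $f$. That test is an open condition on $\beta_0,\dots,\beta_{m+1}$. For large $k$ the algorithm therefore stops no later than $m$ for $f^{(k)}$, and it loses a factor of at least $cL_k2^{-m/2}$. This happens although $f^{(k)}$ satisfies the ratio condition.

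\section{Conclusion}
Under Assumptions \ref{A1} and \ref{A2}, the tail $2^{-3n/2}$ used in \cite{ZPW} is attained exactly for payoffs in $H^1_{\rm loc}$, and no scheme on dyadic grids improves it to $o(2^{-3n/2})$. Rougher payoffs realize every regular tail up to constants, and the optimum is infinite outside the local space $B^{1/2}_{2,1}$. The lower bounds concern a single sequence of approximations to $f(X(1))$ and a level $N$ independent of the path. They do not cover adaptive grids, or constructions that use different fine and coarse approximations, such as the treatment of digital options in \cite{GDR}. We have not treated systems of SDEs or path-dependent payoffs.

\begin{thebibliography}{99}
\bibitem{A} R. Avikainen, Convergence rates for approximations of functionals of SDEs, arXiv:0712.3635, 2007.
\bibitem{CC} J. M. C. Clark and R. J. Cameron, The maximum rate of convergence of discrete approximations for stochastic differential equations, in \emph{Stochastic Differential Systems}, Springer, 1980, 162--171.
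\bibitem{CLZZ} Z. Cui, C. Lee, L. Zhu and Y. Zhu, On the optimal design of the randomized unbiased Monte Carlo estimators, \emph{Operations Research Letters} 49 (2021), 477--484.
\bibitem{EMY} S. Ellinger, T. M\"uller-Gronbach and L. Yaroslavtseva, Sharp lower error bounds for strong approximation of SDEs with a drift coefficient of H\"older or Sobolev regularity using a Weierstra{\ss} scale, arXiv:2504.20728, 2025.
\bibitem{Gi} M. B. Giles, Multilevel Monte Carlo path simulation, \emph{Operations Research} 56 (2008), 607--617.
\bibitem{GDR} M. B. Giles, K. Debrabant and A. R\"o{\ss}ler, Analysis of multilevel Monte Carlo path simulation using the Milstein discretisation, arXiv:1302.4676, 2013.
\bibitem{HZ} J. He and C. Zheng, Error analysis and optimal sample allocation for randomized unbiased estimation: the single term estimator, arXiv:2610.36699, 2026.
\bibitem{JP} J. Jacod and P. Protter, Asymptotic error distributions for the Euler method for stochastic differential equations, \emph{Annals of Probability} 26 (1998), 267--307.
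\bibitem{K} N. Kahal\'e, Optimal unbiased estimators via convex hulls, arXiv:1909.02876, 2019.
\bibitem{KP} P. E. Kloeden and E. Platen, \emph{Numerical Solution of Stochastic Differential Equations}, Springer, 1992.
\bibitem{M} D. McLeish, A general method for debiasing a Monte Carlo estimator, \emph{Monte Carlo Methods and Applications} 17 (2011), 301--315.
\bibitem{MT} G. N. Milstein and M. V. Tretyakov, \emph{Stochastic Numerics for Mathematical Physics}, Springer, 2004.
\bibitem{MG} T. M\"uller-Gronbach, Optimal pointwise approximation of SDEs based on Brownian motion at discrete points, \emph{Annals of Applied Probability} 14 (2004), 1605--1642.
\bibitem{MY} T. M\"uller-Gronbach and L. Yaroslavtseva, Sharp lower error bounds for strong approximation of SDEs with discontinuous drift coefficient by coupling of noise, arXiv:2010.00915, 2020.
\bibitem{RG} C.-H. Rhee and P. W. Glynn, Unbiased estimation with square root convergence for SDE models, \emph{Operations Research} 63 (2015), 1026--1043.
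\bibitem{TTY} D. Taguchi, A. Tanaka and T. Yuasa, $L^q$-error estimates for approximation of irregular functionals of random vectors, arXiv:2005.03219, 2020.
\bibitem{ZPW} C. Zheng, J. Pan and Q. Wang, Optimal distributions for randomized unbiased estimators with an infinite horizon and an adaptive algorithm, arXiv:2304.07797, 2023.
\end{thebibliography}

\end{document}
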